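\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\Rm}{\mathbb R}
\newcommand{\Cm}{\mathbb C}
\newcommand{\Zm}{\mathbb Z}
\newcommand{\Tm}{\mathbb T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\title{Equality constrained $l_1$-minimization in white noise with applications to planar array imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the error of $l_1$-minimization when the data contain white Gaussian noise and are nevertheless fitted exactly. Our main result concerns the periodic Fourier model of a square planar array with $m$ receivers and noise level $\sigma$ per receiver. Fix $\delta>0$, and let at most $\sqrt m$ scatterers lie on a sufficiently fine grid, or anywhere in the continuum, separated by a large constant number of resolution cells. With high probability, every minimizer has error at most $C_\delta\sigma m^{-1/4+\delta}$ in every cell. For deterministic noise of the same strength this is false, and we find the sharp worst case exponent. We also treat any full rank $m\times n$ matrix with the robust null space property of some order. Fitting white noise exactly then costs at most a factor of order $\sqrt{n/m}\,\mathrm{cond}(A)\log n$ over the standard bound for a known noise level.
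\end{abstract}

\section{Introduction}

We consider the recovery of a sparse image $\rho_0$ from $m$ noisy measurements $y=A\rho_0+\eta$ by solving
\begin{equation}\label{bp}
\min\|\rho\|_{l_1},\quad\hbox{subject to } A\rho=y.
\end{equation}
This problem has no parameter to tune, but it forces the image to account for all of the noise. The usual alternative is
\begin{equation}\label{lasso}
\min_\rho\Big\{\tau\|\rho\|_{l_1}+\frac12\|A\rho-y\|^2\Big\},
\end{equation}
with $\tau$ matched to the noise level. A norm without a subscript is always the Euclidean one.

Moscoso, Novikov, Papanicolaou and Ryzhik \cite{MNPR} analyzed a system of ordinary differential equations, and its discretization GeLMA, which converge to the solution of \eqref{bp} for every value of the threshold $\tau$. In their array imaging experiments the method tolerated noise, and they left the explanation open. The difficulty is that a solution of \eqref{bp} typically has of the order of $m$ false scatterers, or ghosts. Their total mass is easy to bound. One has to show that this mass does not collect in a few pixels, although neighboring columns of an imaging matrix are nearly parallel.

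The standard approach to \eqref{bp} with noise is the quotient property of Wojtaszczyk \cite{W}, see also \cite{FR,KKR} for matrices with independent entries and \cite{BA} for structured random matrices. It gives an error comparable to $\|\eta\|$, up to logarithms, when $A$ recovers all vectors with nearly $m$ nonzero entries. For a tight frame that is only known to recover $s$-sparse vectors, it loses a factor $\sqrt{m/s}$. For Gaussian matrices the asymptotic error is found in \cite{WDY}. The Noise Collector of \cite{MNPT} avoids the difficulty by appending random columns to $A$.

For uniform arrays and separated scatterers, exact recovery without noise is proved in \cite{CF1} in one and two dimensions. The stability estimates of \cite{CF1,CF2} control the error summed over the whole image. With noise of size $\sigma$ at each receiver, an estimate of this type allows a ghost of size $\sigma\sqrt m$ in the solution of \eqref{bp}. Much sharper results are available for \eqref{lasso}, such as \cite{DP,LT,PKP,TBR}, but they need $\tau$ to dominate the noise.

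In this paper we show that, for a square planar array, the solution of \eqref{bp} averages out white noise. In the periodic Fourier model, with $M$ well separated scatterers on a sufficiently fine grid, the error in every resolution cell is at most
\[
C_\delta\,\sigma m^{\delta}\Big(m^{-1/4}+\sqrt{M/m}\Big)
\]
with high probability. The separation and the grid refinement depend only on $\delta>0$. Thus scatterers are found even when the noise at each receiver is polynomially stronger than their signal. We know of no earlier bound for \eqref{bp} in this model that tends to zero at fixed $\sigma$. We do not claim that the exponent $1/4$ is optimal. We show that the randomness of the noise is needed, and we also remove the factor $\sqrt{m/s}$, up to a logarithm, for well conditioned matrices of bounded redundancy that have the robust null space property.

The proofs compare the dual certificate with its images under the symmetries of the noise. Several ingredients have classical models. The comparison under a change of sign is in the spirit of Anderson's inequality \cite{An}. Our weighted estimate is an analog of the monotonicity formula for minimal surfaces \cite{Si}, and the count of frequencies near the edge of the band is of the kind made in \cite{LW}. The way we measure the error near a scatterer, and Lemma~\ref{lem-mom}, follow \cite{CF2,TBR}.

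Section~\ref{sec-main} contains the statements, of which Theorem~\ref{thm-white} is the main one, and Section~\ref{sec-im} interprets them for imaging. The two theorems on planar arrays are proved in Section~\ref{sec-pf}, using lemmas that are established in Section~\ref{sec-aux}. General matrices are treated in Section~\ref{sec-gen}, and Section~\ref{sec-con} lists what remains open.

\section{Formulation and main results}\label{sec-main}

We say that $\eta\in\Cm^m$ is white noise of level $\sigma>0$ if its entries are independent, circularly symmetric complex Gaussian variables with
\[
\mathbb E|\eta_k|^2=\eps^2,\qquad \eps=\sigma/\sqrt m .
\]
We will use Gaussian concentration \cite[Theorem 5.6]{BLM} in the following form. If $H:\Cm^m\to\Rm$ has Lipschitz constant at most $D$, then
\begin{equation}\label{conc}
\mathbb P\big(|H(\eta)-\mathbb EH(\eta)|\ge t\eps D\big)\le2e^{-t^2}.
\end{equation}

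\subsection{General matrices}

Let $A\in\Cm^{m\times n}$ have rank $m$, with $n\ge2$, and let $\|A\|_{(m)}$ be the largest operator norm of a submatrix with $m$ columns. We set
\begin{equation}\label{kappa}
R=\max\{\|z\|:\|A^*z\|_{l_\infty}\le1\},\qquad
\kappa=\frac{R\,\|A\|_{(m)}}{\sqrt m}\le\sqrt{\frac nm}\,\mathrm{cond}(A).
\end{equation}
Here $\mathrm{cond}(A)$ is the ratio of the largest to the $m$-th singular value. For a tight frame with unit columns, $R\le\sqrt m$. The matrix has the robust null space property of order $s\ge1$, with constants $0<\theta<1$ and $\beta>0$, if
\begin{equation}\label{nsp}
\|v_S\|\le\frac{\theta}{\sqrt s}\|v_{S^c}\|_{l_1}+\beta\|Av\|\quad\hbox{for all } v\in\Cm^n,\ |S|\le s .
\end{equation}
We write $d_s(\rho_0)$ for the $l_1$ distance from $\rho_0$ to the $s$-sparse vectors.

\begin{thm}\label{thm-gen}
Let $\eta$ be white noise of level $\sigma$. Each of the following holds with probability at least $1-1/n$.

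(a) If $\rho_0=0$ then, for every minimizer of \eqref{bp} and every $k$, the $k$-th largest entry in modulus is at most $C\eps R\sqrt{(\log n)/k}$, with an absolute constant $C$.

(b) If $A$ satisfies \eqref{nsp} then, for every $\rho_0\in\Cm^n$ and every minimizer $\rho$ of \eqref{bp},
\begin{equation}\label{genbound}
\|\rho-\rho_0\|\le C_\theta\Big(\beta\kappa\sigma\log n+\frac{d_s(\rho_0)}{\sqrt s}\Big).
\end{equation}
\end{thm}

When the constraint is relaxed to a known noise level, the standard bound under \eqref{nsp} is \eqref{genbound} without the factor $\kappa\log n$, see \cite[Chapter 4]{FR}. Note that no relation between $s$ and $m$ is required.

\subsection{Planar arrays}

The image window is now the torus $\Tm=\Rm^2/(2N\Zm)^2$, and $|x|$ is the distance from $x$ to the origin in $\Tm$. There are $m=(2N+1)^2$ receivers, and
\begin{equation}\label{model}
(A\rho)_k=\frac1{2N}\int_\Tm e^{-i\pi k\cdot x/N}d\rho(x),\qquad k\in\{-N,\dots,N\}^2 .
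\end{equation}
In these units a resolution cell has size one. For an integer $K$, the grid $\cG$ is the image of $K^{-1}\Zm^2$ in $\Tm$. We also allow $K=\infty$, which means $\cG=\Tm$. In \eqref{bp} we minimize the total variation $|\rho|(\Tm)$ over complex measures supported on $\cG$. The true image is
\[
\rho_0=\sum_{j=1}^M\rho_{0j}\delta_{x^j},\qquad x^j\in\cG,\qquad |x^i-x^j|\ge\Delta\ \hbox{ for } i\ne j,
\]
with $M\ge0$ and arbitrary complex reflectivities $\rho_{0j}$.

Let $B(x,r)$ denote an open disc, $B_j=B(x^j,1)$, and $\Omega=\Tm\setminus\bigcup_jB_j$. The error at the $j$-th scatterer is
\[
E_j=|\rho(B_j)-\rho_{0j}|+\Big|\int_{B_j}(x-x^j)\,d\rho\Big|+D_j,\qquad D_j=\int_{B_j}|x-x^j|^2d|\rho| .
\]
Its three terms measure the error in reflectivity, the displacement and the spreading. We combine these errors with the ghosts:
\begin{equation}\label{error}
\cE=\mathbf 1_\Omega|\rho|+\sum_jE_j\delta_{x^j},\qquad E_{\max}=\sup_{x\in\Tm}\cE(B(x,1)).
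\end{equation}

\begin{thm}\label{thm-white}
For every $\delta>0$ there exist $K_0$, $\Delta_0$, $N_0$ and $C$, depending only on $\delta$, with the following property. Let $K_0\le K\le\infty$, $\Delta\ge\Delta_0$, $N\ge N_0$, fix the positions $x^j$, and let $\eta$ be white noise of level $\sigma$. Then, with probability at least $1-1/m$, for all reflectivities and every minimizer of \eqref{bp},
\begin{equation}\label{mainbound}
E_{\max}\le C\sigma m^{\delta}\Big(m^{-1/4}+\sqrt{M/m}\Big).
\end{equation}
\end{thm}

The migrated noise is the function
\[
f(x)=A^*\eta(x)=\frac1{2N}\sum_k\eta_ke^{i\pi k\cdot x/N}.
\]
For white noise, $\|f\|_\infty$ is of order $\sigma/N$, up to a logarithm. The next theorem shows that this smallness alone cannot give \eqref{mainbound}.

\begin{thm}\label{thm-worst}
(a) For every $\delta>0$, and with $K$, $\Delta$, $N$ as in Theorem~\ref{thm-white}, every minimizer of \eqref{bp} satisfies $E_{\max}\le CN^{1+\delta}\|f\|_\infty$, for every $\eta\in\Cm^m$.

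(b) Let $K$ be even or infinite, and $\rho_0=0$. There is an $\eta$ with $\|f\|_\infty=1$ for which one of the minimizers has $4N$ ghosts, each of modulus $N/2=\|\eta\|/\sqrt8$.
\end{thm}

The minimizer in (b) has Euclidean norm $\sqrt{N/2}\,\|\eta\|$. On a fixed grid with $K\ge2$ we have $R\le\sqrt m$, so Theorem~\ref{thm-gen}(a) also fails for deterministic noise.

\subsection{The ordinary differential equations}

For a matrix $A$ of full rank, the system of \cite{MNPR} is
\begin{equation}\label{ode}
\dot\rho-A^*(z+y-A\rho)\in-\tau\partial\|\rho\|_{l_1},\qquad\dot z=y-A\rho .
\end{equation}
Its convergence is proved there for real data and a unique minimizer. We record the standard extension that we need.

\begin{prop}\label{prop-ode}
For all $\tau>0$, $y\in\Cm^m$ and all initial data, $\rho(t)$ converges to a minimizer of \eqref{bp}.
\end{prop}
{\bf Proof.} The system is generated by a maximal monotone operator, so it has Lipschitz solutions and its flow is nonexpansive \cite{Br}. Its stationary points are the pairs of a minimizer and a Lagrange multiplier. Let $(\bar\rho,\bar z)$ be one of them. By monotonicity,
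\[
\frac12\frac d{dt}\big(\|\rho-\bar\rho\|^2+\|z-\bar z\|^2\big)\le-\|\dot z\|^2 .
\]
Hence the trajectory is bounded and $\dot z\in L^2(0,\infty)$. The bounded function $\tau\|\rho\|_{l_1}+\frac12\|A\rho-y\|^2+\re\langle z,y-A\rho\rangle$ has derivative $\|\dot z\|^2-\|\dot\rho\|^2$, so $\dot\rho\in L^2(0,\infty)$ too. Thus some limit point is stationary, and by nonexpansiveness the whole trajectory converges to it.~$\Box$

The error bounds above, with $K$ finite in the planar case, therefore hold for the limit of \eqref{ode}, whatever the value of $\tau$.

\section{Application to array imaging}\label{sec-im}

Consider receivers at the points $kd$ of a plane, so that the aperture is $2Nd$, and scatterers in a parallel plane at distance $L_0$. In the Born and paraxial approximations, at wavelength $\lambda_0$, a scatterer at the transverse position $x'$ contributes a multiple of
\[
\exp\big(-i\pi|kd-x'|^2/(\lambda_0L_0)\big)
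\]
to the $k$-th receiver. The phase that depends only on $x'$ can be absorbed in the reflectivity. The phase that depends only on $k$ can be removed from the data without changing the law of white noise. What remains is \eqref{model}, with $x=-2Ndx'/(\lambda_0L_0)$. The unit of length is the Rayleigh resolution. Up to a factor close to one, $\sigma$ is the ratio of the noise at a receiver to the signal from a scatterer of unit reflectivity.

Let $E$ be the right side of \eqref{mainbound}, and suppose that $|\rho_{0j}|>2E$ for all $j$. On the event of Theorem~\ref{thm-white}, the local mass $|\rho|(B(x,1))$ exceeds $E$ at each scatterer. It is at most $E$ at every point at distance two or more from the scatterers. Moreover,
\[
\Big|\frac1{\rho(B_j)}\int_{B_j}(x-x^j)\,d\rho\Big|\le\frac{2E}{|\rho_{0j}|}.
\]
For example, take $M\le\sqrt m$ scatterers with $|\rho_{0j}|\ge1$, and $\sigma\le m^{1/4-2\delta}$. For large $m$, thresholding the local mass at $1/2$ finds all of them and nothing else, and the displacements are a vanishing fraction of a cell.

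The experiments in \cite{MNPR} use a linear array, one frequency, and a window that extends in range. That geometry is not of the form \eqref{model}. Theorem~\ref{thm-gen}(a) applies to any such matrix of full rank, and part (b) applies when \eqref{nsp} holds. We do not verify \eqref{nsp} or estimate $\kappa$ for it.

\section{Proof of Theorems~\ref{thm-white} and~\ref{thm-worst}}\label{sec-pf}

\subsection{Outline of the proof of Theorem~\ref{thm-white}}

We may assume that $\delta<1/4$, and it is enough to prove \eqref{mainbound} with $m^{2\delta}$ in place of $m^\delta$. Set
\[
\gamma=1-\delta,\qquad\lambda=N^\delta,\qquad w(x)=(1+|x|)^{-\gamma}.
\]
The positive constants $c$ and $C$ depend only on $\delta$. We fix $K_0\ge8$ and $\Delta=\Delta_0\ge2$ in the course of the proof, and $N_0$ last. When a term is absorbed by taking a parameter large, the constant in front of it does not depend on that parameter.

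Let $\cT$ be the space of trigonometric polynomials on $\Tm$ with frequencies in $Q=[-\pi,\pi]^2$. The map $A^*$ is an isometry of $\Cm^m$ onto $\cT\subset L^2(\Tm)$. Let $\rho$ be a minimizer, and
\[
u=\rho-\rho_0,\qquad \nu=u-f\,dx .
\]
The constraint in \eqref{bp} says that
\begin{equation}\label{orth}
\int\bar g\,d\nu=0\quad\hbox{for all } g\in\cT .
\end{equation}
The minimal value in \eqref{bp} is a norm of $y$, and the dual unit ball is
\[
\cK=\{g\in\cT:|g|\le1\hbox{ on }\cG\}.
\]
Hence there is a certificate $p\in\cK$ with $\rho=p|\rho|$. We write $|g|_2(x)$ for the sum of the moduli of the derivatives of $g$ at $x$ of orders $0$, $1$ and $2$. By Taylor's formula,
\begin{equation}\label{taylor}
\Big|\int_{B_j}\bar g\,du\Big|\le CE_j\sup_{B_j}|g|_2 .
\end{equation}

We will insert in \eqref{orth} a test function $G$ of size $w$, built from $p$, whose pairing with $\rho$ is positive away from the scatterers. Its pairing with the noise is at most $C\|f\|_\infty\int w$, and this gives Theorem~\ref{thm-worst}(a). For white noise we then show that, over most of the window, the first pairing is at least as large as the second, up to a small error.

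We state the lemmas now and prove them in Section~\ref{sec-aux}. The first two are of a standard kind.

\begin{lemma}\label{lem-bern}
Let $F$ be a bounded function on $\Rm^2$ with spectrum in $[-b,b]^2$, $b\le4$. Suppose that $|F|\le B$ on $x+h\Zm^2$, with $h\le1/8$. Then $\|F\|_\infty\le(1+8h)B$ and, with an absolute constant $C$,
\[
|\partial_1\partial_2F(x)|\le b^2(1+8h)B,\qquad|\re\nabla F(x)|\le ChB+Ch^{-1}\big(B-\re F(x)\big).
\]
\end{lemma}
In particular, $\|g\|_\infty\le2$ and $|g|_2\le C$ for $g\in\cK$. Taking $F=\overline{p(x)}\,p$ and $h=1/K$, or $h\to0$ if $K=\infty$, we get
\begin{equation}\label{contact}
|\re(\bar p\nabla p)|\le C/K,\qquad|\partial_1\partial_2p|\le\pi^2(1+8/K)\qquad\hbox{on the support of }\rho .
\end{equation}

\begin{lemma}\label{lem-mom}
For every $L>0$ and every $i$,
\begin{equation}\label{mom}
E_i\le C_L\Big(D_i+\int_{x\ne x^i}(1+|x-x^i|)^{-L}d\cE+\|f\|_\infty\Big).
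\end{equation}
If $\Delta$ is large enough, then $\cE(\Tm)\le CN^2\|f\|_\infty$.
\end{lemma}
Together with \eqref{taylor}, this gives the crude bound
\begin{equation}\label{crude}
\Big|\int\bar g\,d\nu\Big|\le CN^2\|f\|_\infty\|g\|_{C^2}\quad\hbox{for all } g\in C^2(\Tm).
\end{equation}

The main estimates are centered at a grid point, which we move to the origin. This changes neither the grid nor the law of $f$. We call $\alpha$ a \emph{weight} if it is a real smooth function on $\Tm$, depending only on $N$ and $\delta$, with $|\partial^j\alpha|\le C_j(1+|x|)^{-\gamma-|j|}$ for all multi-indices $j$.

\begin{lemma}\label{lem-test}
If $K$, $\Delta$ and $N$ are large enough, there are weights $\alpha_\pm$, $\beta_\pm$ with $\alpha_\pm\ge cw$, and a function $G\in\cT$, such that
\begin{equation}\label{Gform}
|G-G_0|\le\frac{Cw}{1+|x|},\qquad
G_0=\sum_\pm\Big[\frac{\alpha_\pm}2\Big(p\mp\frac{\partial_1\partial_2p}{\pi^2}\Big)-\frac{\beta_\pm}{2\pi}(\partial_1p\pm\partial_2p)\Big],
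\end{equation}
and the following holds. Let $\Theta$ be a Borel function with $(1+|x|)^{-1}\le\Theta\le1$ that equals one on all the discs $B(x^j,\lambda)$. Then
\begin{equation}\label{mono}
c\int\Theta w\,d\cE\le\re\int\Theta\bar G\,du+CE_*+C\|f\|_\infty\int\Theta w\,dx,\qquad E_*=\sum_{0<|x^j|<\Delta/2}E_j .
\end{equation}
\end{lemma}
The sum $E_*$ has at most one term, and it is empty if the origin is a scatterer.

For white noise we choose $\Theta$ as follows. Let $\Theta_0:\Tm\to[0,1]$ be smooth, with derivatives of each order bounded uniformly in $N$. We require that it equal one on $B(0,\lambda\sqrt N)\cup\bigcup_jB(x^j,\lambda)$ and vanish outside the unit neighborhood $U$ of this set. Define $\Theta$ by
\[
1-\Theta=(1-N^{-1/2})(1-\Theta_0).
\]
Then $\Theta\ge N^{-1/2}$, and $\Theta$ is admissible in Lemma~\ref{lem-test}. The area of $U$ is at most $C\lambda^2(N+M)$, and also at most $4N^2$. Therefore
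\begin{equation}\label{Thetaint}
\int_Uw\,dx+\int\Theta w\,dx\le C|U|^{(1+\delta)/2}+CN^{1/2+\delta}\le C\lambda^2\sqrt{N+M}.
\end{equation}

By \eqref{orth}, the integral of $\chi\bar g$ against $\nu$ sees only the part of $\chi g$ that leaves the band $Q$. The next lemma shows that this part is described by few parameters.

\begin{lemma}\label{lem-rank}
Let $\alpha$ be a weight and $\chi=(1-\Theta)\alpha$. There is a subspace $\cZ\subset\cT$ of codimension at most $C\lambda^4(N+M)$, depending only on $\chi$, such that
\[
\Big|\int\chi\bar g\,d\nu\Big|\le\|f\|_\infty\|g\|_\infty\quad\hbox{for all } g\in\cZ .
\]
\end{lemma}

Finally, we compare $p$ with its translates. Fix $h\in[1/(2K_0),1/K_0]$, which we take to be a multiple of $1/K$ when $K$ is finite. For a weight $\alpha$, set
\[
\Lambda_\alpha(a)=\int(1-\Theta(x))\alpha(x)\overline{p(x+a)}\,d\nu(x),\qquad J_\alpha=\re\Lambda_\alpha(0).
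\]

\begin{lemma}\label{lem-shift}
Let $\alpha\ge0$ be a weight, and let $\Gamma=C\eps\lambda^4\sqrt{N+M}$ with $C$ large enough. There is an event of probability at least $1-e^{-N}$, which does not depend on the reflectivities or on the choice of $\rho$ and $p$, on which $\|f\|_\infty\le\eps\lambda$ implies
\begin{equation}\label{shift}
|\Lambda_\alpha(a)|\le J_\alpha+\Gamma\quad\hbox{for all } a\in h\Zm^2,\ |a|\le\lambda .
\end{equation}
\end{lemma}

\subsection{The end of the proof of Theorem~\ref{thm-white}}

Each value of $f$ is Gaussian with variance at most $3\eps^2$. By Lemma~\ref{lem-bern} and a union bound over the grid of spacing $1/8$, we have $\|f\|_\infty\le\eps\lambda$ with probability at least $1-CN^2e^{-c\lambda^2}$. We assume this from now on.

Choose $c_1>0$ so that $\alpha_0=c_1(\alpha_++\alpha_-)\le\min(\alpha_+,\alpha_-)$, and then $C_2$ so that $|\beta_\pm|\le C_2\alpha_0$. These constants do not depend on $K$. We apply Lemma~\ref{lem-shift}, with a common $\Gamma$, to $\alpha_0$ and to the six nonnegative weights
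\begin{equation}\label{six}
\alpha_\pm-\alpha_0,\qquad C_2\alpha_0+\beta_\pm,\qquad C_2\alpha_0-\beta_\pm .
\end{equation}

Let $\alpha$ be one of these seven weights. By \eqref{shift}, $J_\alpha\ge-\Gamma$. Let $\varphi$ be the square of the Fourier transform of a smooth probability density that is supported in $[-\frac12,\frac12]^2$ and even in each variable. Thus $0\le\varphi\le\varphi(0)=1$. The function
\[
F(a)=\Lambda_\alpha(a)\varphi(a/\sqrt\lambda)
\]
has spectrum in $[-b,b]^2$ with $b=\pi+\lambda^{-1/2}\le\pi+h$. It is bounded by $J_\alpha+2\Gamma$ on all of $h\Zm^2$. For $|a|\le\lambda$ this is \eqref{shift}, and for $|a|>\lambda$ it follows from \eqref{crude} and the rapid decay of $\varphi$. At the origin, $\nabla F=\nabla\Lambda_\alpha$ and $\partial_1\partial_2F=\partial_1\partial_2\Lambda_\alpha$. Lemma~\ref{lem-bern} gives
\begin{equation}\label{avbern}
\pi^{-2}|\partial_1\partial_2\Lambda_\alpha(0)|\le(1+Ch)(J_\alpha+2\Gamma),\qquad
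|\re\nabla\Lambda_\alpha(0)|\le Ch(J_\alpha+2\Gamma)+C\Gamma/h .
\end{equation}

By the definition of $G_0$, the quantity $I=\re\int(1-\Theta)\bar G_0\,d\nu$ equals
\[
\sum_\pm\Big[\frac12\Big(J_{\alpha_\pm}\mp\frac{\re\partial_1\partial_2\Lambda_{\alpha_\pm}(0)}{\pi^2}\Big)-\frac{\re(\partial_1\pm\partial_2)\Lambda_{\beta_\pm}(0)}{2\pi}\Big].
\]
We write $\alpha_\pm=\alpha_0+(\alpha_\pm-\alpha_0)$ and $2\beta_\pm=(C_2\alpha_0+\beta_\pm)-(C_2\alpha_0-\beta_\pm)$. The two mixed derivatives of $\Lambda_{\alpha_0}$ cancel, so $\alpha_0$ contributes exactly $J_{\alpha_0}$. To the other terms we apply \eqref{avbern}. The six weights \eqref{six} add up to a constant multiple of $\alpha_0$, and $J_\alpha$ is linear in $\alpha$. Hence
\[
I\ge(1-Ch)J_{\alpha_0}-C\Gamma/h .
\]
We fix $K_0$ so large that $Ch\le1$. As $J_{\alpha_0}\ge-\Gamma$, we conclude that $I\ge-C\Gamma$.

Now \eqref{orth} gives
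\[
\re\int\Theta\bar G\,du=\re\int\Theta\bar Gf\,dx-I-\re\int(1-\Theta)\overline{(G-G_0)}\,d\nu .
\]
The support of $1-\Theta$ lies in $\Omega$, and on it $(1+|x|)^{-1}\le\lambda^{-1}N^{-1/2}\le\Theta/\lambda$. Using \eqref{Gform} and \eqref{Thetaint}, we obtain
\[
\re\int\Theta\bar G\,du\le C\Gamma+\frac C\lambda\int\Theta w\,d\cE .
\]
We insert this in \eqref{mono} and absorb the last term, for large $N$. Since $\Theta w\ge c$ on $B(0,2)$,
\begin{equation}\label{final}
\cE(B(0,2))\le C(\Gamma+E_*).
\end{equation}

With probability at least $1-1/m$, this holds simultaneously with the origin at each scatterer and at each integer point, since there are at most $CN^2$ such centers. The first choice gives $E_j\le C\Gamma$ for all $j$. The second then gives $E_{\max}\le C\Gamma$. As
\[
\Gamma\le C\sigma m^{2\delta}\sqrt{(\sqrt m+M)/m},
\]
the theorem follows.~$\Box$

\subsection{Proof of Theorem~\ref{thm-worst}}

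We take $\Theta=1$ in \eqref{mono}. By \eqref{orth}, $|\int\bar G\,du|\le C\|f\|_\infty\int w\le CN^{1+\delta}\|f\|_\infty$. This gives \eqref{final} with $\Gamma=N^{1+\delta}\|f\|_\infty$, and (a) follows as above. For (b), let
\[
\rho=\frac N2\sum_{l=0}^{4N-1}(-1)^l\delta_{(l/2,\,l/2)},\qquad\eta=A\rho .
\]
Summing the geometric series, we see that $\eta_k=0$ unless $k_1+k_2\equiv2N$ modulo $4N$. Thus $\eta_k=N$ for $k=\pm(N,N)$, and the other entries vanish. Hence $\|\eta\|=\sqrt2N$ and $f=\cos\pi(x_1+x_2)$. Finally, $f\in\cK$ and $\rho=f|\rho|$, so $\rho$ is a minimizer.~$\Box$

\section{Proofs of the auxiliary lemmas}\label{sec-aux}

\subsection{Proof of Lemma~\ref{lem-bern}}

Bernstein's inequality states that $\|\partial_iF\|_\infty\le b\|F\|_\infty$. Every point is within $h/2$ of the lattice in each coordinate, so $\|F\|_\infty\le B+bh\|F\|_\infty$. This gives the first two bounds. For the third, we expand $\re F$ to second order in the inequalities $\re F(x\pm he_i)\le B$.~$\Box$

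\subsection{Proof of Lemma~\ref{lem-mom}}

Let $\phi$ be the periodization of $\varphi$, normalized by $\phi(0)=1$. It is nonnegative, and its Fourier coefficients are nonnegative and supported in $[-1,1]^2$. For large $N$ it inherits from $\varphi$ the bounds
\begin{equation}\label{phi}
0\le\phi\le1-c\min(1,|x|^2),\qquad|\phi|_2\le C_L(1+|x|)^{-L}.
\end{equation}
Suppose that $x^i=0$. We use \eqref{orth} with $g=\phi$ and with $g=(N/\pi)\sin(\pi x_l/N)\phi$, $l=1,2$. On $B_i$ these functions equal $1$ and $x_l$, up to $O(|x|^2)$. On the other discs we use \eqref{taylor}. This proves \eqref{mom}.

Set $\phi_j=\phi(\cdot-x^j)$. The function $p-p(x^j)\phi_j$ vanishes at $x^j$, and $|p(x^j)|\le1$ because $x^j\in\cG$. Therefore
\begin{equation}\label{near}
\re\int_{B_j}\overline{(p-p(x^j)\phi_j)}\,du\ge\int_{B_j}(1-\phi_j)\,d|\rho|\ge cD_j .
\end{equation}
For large $\Delta$ we have $\sum_j\phi_j\le1-c$ on $\Omega$. Taking $g=p-\sum_jp(x^j)\phi_j$ in \eqref{orth}, we find
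\[
|\rho|(\Omega)+\sum_jD_j\le CN^2\|f\|_\infty+C\Delta^{-4}\sum_jE_j .
\]
On the other hand, summing \eqref{mom} with $L=4$ gives
\[
\sum_jE_j\le C\Big(|\rho|(\Omega)+\sum_jD_j+\Delta^{-4}\sum_jE_j+M\|f\|_\infty\Big).
\]
Since $M\le CN^2$, the bound on $\cE(\Tm)$ follows for large $\Delta$.~$\Box$

\subsection{Proof of Lemma~\ref{lem-test}}

Let $L=4+2/\delta$. For $1\le\ell\le r\le N$ we set
\[
w_\ell=(\ell+|x|)^{-\gamma},\qquad V_r=(1+|x|/r)^{-L}.
\]
The constants do not depend on $\ell$ until it is fixed at the end of Step 3.

\medskip\noindent{\it Step 1. The weights.} Let $\omega$ be a smooth probability density supported in $[1,2]^2$, and $\psi(x)=\int\omega(\xi)e^{i\xi\cdot x}d\xi$. Let $d\mu=c_\gamma t^{\gamma-1}e^{-\ell t}dt$ on $(0,\infty)$, where $1/c_\gamma=\int_0^\infty t^{\gamma-1}e^{-t}dt$. On $\Rm^2$ we define
\[
\Psi(x)=\int_0^\infty\psi(tx)\,d\mu(t)=\int\omega(\xi)(\ell-i\xi\cdot x)^{-\gamma}d\xi .
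\]
The first formula and the rapid decay of $\psi$ give $|\partial^j\Psi|\le C_j(\ell+|x|)^{-\gamma-|j|}$. In the second formula, the argument of the integrand is at most $\gamma\pi/2<\pi/2$ in modulus. Hence
\begin{equation}\label{Psipos}
\re\Psi\ge cw_\ell,\qquad\Psi(0)=\ell^{-\gamma},\qquad\Psi(-x)=\overline{\Psi(x)} .
\end{equation}
Let $\psi_t$ be the periodization of $\psi(t\,\cdot)$, and $\Psi_r=\int_{1/r}^\infty\psi_t\,d\mu(t)$. For $t\ge1/N$, $x\in[-N,N]^2$ and every $P$, we have
\[
|\partial^j\psi_t(x)|\le C_{j,P}\,t^{|j|}(1+t|x|)^{-P},\qquad|\partial^j(\psi_t(x)-\psi(tx))|\le C_{j,P}\,t^{|j|}(tN)^{-P}.
\]
Integrating in $t$ gives, on this square,
\begin{equation}\label{Psir}
|\partial^j\Psi_r|\le C_j(\ell+|x|)^{-\gamma-|j|}V_r,\qquad|\Psi_r-\Psi|_2\le Cr^{-\gamma}.
\end{equation}

\medskip\noindent{\it Step 2. The test function.} For $\varsigma\in\{-1,1\}^2$, let $\varsigma x=(\varsigma_1x_1,\varsigma_2x_2)$. Let $\Pi_\varsigma$ be the Fourier multiplier with symbol $\prod_i(\pi-\varsigma_i\xi_i)/(2\pi)$. These four operators add up to the identity. Writing $\Psi_\pm(x)=\Psi(x_1,\pm x_2)$ and grouping $\varsigma$ with $-\varsigma$, we find
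\begin{equation}\label{q}
q:=\sum_\varsigma\Psi(\varsigma x)\Pi_\varsigma p
=\sum_\pm\Big[\frac{\re\Psi_\pm}2\Big(p\mp\frac{\partial_1\partial_2p}{\pi^2}\Big)-\frac{\im\Psi_\pm}{2\pi}(\partial_1p\pm\partial_2p)\Big].
\end{equation}
By \eqref{contact}, on the support of $\rho$,
\begin{equation}\label{qpos}
\re(\bar pq)\ge\min_\pm\re\Psi_\pm-Cw_\ell/K .
\end{equation}

Multiplication by $\psi_t(\varsigma x)$ moves frequencies towards two sides of $Q$, and the symbol of $\Pi_\varsigma$ vanishes on those sides. This allows us to approximate $q$ from $\cT$. Fix $k_0\in C_c^\infty(\Rm)$ with $k_0(v)=v$ on $[0,2]$. Let $\Pi_{\varsigma,t}$ have the symbol
\[
\prod_{i=1}^2\frac{v_i-tk_0(v_i/t)}{2\pi},\qquad v_i=\pi-\varsigma_i\xi_i .
\]
It vanishes when $0\le v_i\le2t$ for some $i$, so $\psi_t(\varsigma x)\Pi_{\varsigma,t}p\in\cT$. The multiplier $tk_0(v_i/t)$ is a convolution in $x_i$ with a kernel of $L^1$ norm $Ct$. Hence $|(\Pi_{\varsigma,t}-\Pi_\varsigma)p|_2\le Ct$ for $t\le\pi$. The same holds for $t>\pi$, when $\Pi_{\varsigma,t}p=0$.

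Let $\iota=1$ if the origin is a scatterer, say $x^i=0$, and $\iota=0$ otherwise. We define
\[
g_r=\sum_\varsigma\int_{1/r}^\infty\psi_t(\varsigma x)\Pi_{\varsigma,t}p\,d\mu(t)-\iota\ell^{-\gamma}p(0)\phi\ \in\cT .
\]
The extra factor $t$ in the difference of the multipliers gives
\begin{equation}\label{g1}
\Big|g_r+\iota\ell^{-\gamma}p(0)\phi-\sum_\varsigma\Psi_r(\varsigma x)\Pi_\varsigma p\Big|_2\le C(\ell+|x|)^{-1-\gamma}V_r .
\end{equation}
Combining this with \eqref{phi} and \eqref{Psir}, we get
\begin{equation}\label{g2}
|g_r|_2\le Cw_\ell V_r,\qquad|g_r-q+\iota\ell^{-\gamma}p(0)\phi|_2\le C(w_\ell/\ell+r^{-\gamma}).
\end{equation}

\medskip\noindent{\it Step 3. A lower bound.} For large $\ell$,
\[
\min_\pm\re\Psi_\pm-\ell^{-\gamma}\phi\ge cw_\ell\quad\hbox{when }|x|\ge1 .
\]
Indeed, for $1\le|x|\le\sqrt\ell$ we have $\re\Psi_\pm\ge\ell^{-\gamma}(1-C\ell^{-1/2})$ and $\phi\le1-c$. For $|x|\ge\sqrt\ell$ we have $\ell^{-\gamma}\phi\le Cw_\ell/\ell$, and we use \eqref{Psipos}. It follows from \eqref{qpos} and \eqref{g2} that, if $\ell$ and $K$ are large,
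\[
\re(\bar pg_r)\ge(cw_\ell-Cr^{-\gamma})V_r\quad\hbox{on the support of $\rho$ in }\Omega .
\]
Here we use the second bound of \eqref{g2} for $|x|\le r$, and the first for $|x|>r$.

On the discs $B_j$ with $x^j\ne0$ we apply \eqref{taylor} and \eqref{g2}. If $x^i=0$, then on $B_i$ the function $g_r$ differs from $\ell^{-\gamma}(p-p(0)\phi)$ by at most $C(\ell^{-1-\gamma}+r^{-\gamma})$ in $C^2$, and we apply \eqref{near} and \eqref{taylor}. Let us denote
\[
X=\int_\Omega\Theta w_\ell V_r\,d|\rho|+\iota\ell^{-\gamma}D_i,\qquad
Y=\sum_{x^j\ne0}(w_\ell V_r)(x^j)E_j,\qquad
Z=r^{-\gamma}\int\Theta V_r\,d\cE .
\]
We have shown that
\[
cX\le\re\int\Theta\bar g_r\,du+CY+CZ+C\iota\ell^{-1-\gamma}E_i .
\]
Since $\Theta w_\ell V_r\ge\ell^{-\gamma}(1+|x|)^{-L-2}$, estimate \eqref{mom} gives $\iota\ell^{-\gamma}E_i\le C(X+Y+\|f\|_\infty)$. We fix $\ell$ so large that the resulting multiple of $X$ is absorbed. Then $w_\ell$ is comparable to $w$, and
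\begin{equation}\label{basic}
c\int\Theta wV_r\,d\cE\le\re\int\Theta\bar g_r\,du+C(Y+Z+\|f\|_\infty).
\end{equation}

\medskip\noindent{\it Step 4. The error does not concentrate at a scatterer.} Let $\Delta\ge\ell$. We apply \eqref{basic} with the origin at $x^j$, with $\Theta=1$ and $r=\Delta$. The separation gives $Y\le Z$, and \eqref{orth} gives $|\int\bar g_\Delta\,du|\le C\Delta^2\|f\|_\infty$. Hence, for all $j$,
\begin{equation}\label{nonconc}
E_j\le C\Delta^{-\gamma}\int V_\Delta(x-x^j)\,d\cE(x)+C\Delta^2\|f\|_\infty .
\end{equation}

\medskip\noindent{\it Step 5. Conclusion.} We take $r=N$, so that $V_N$ is comparable to one, and set
\[
G=g_N+C_1N^{-\gamma}p,\qquad\alpha_\pm+i\beta_\pm=\Psi_N(x_1,\pm x_2)+C_1N^{-\gamma}.
\]
By \eqref{Psipos} and \eqref{Psir}, these are weights, and $\alpha_\pm\ge cw$ if $C_1$ is large. The identity \eqref{q} holds with $\Psi_N+C_1N^{-\gamma}$ in place of $\Psi$, so \eqref{g1} gives \eqref{Gform}.

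For large $C_1$, the term $C_1N^{-\gamma}p$ also compensates the part of $CZ$ in \eqref{basic} that comes from $\Omega$. The remaining part, and the contribution of this term on the discs, are at most $CN^{-\gamma}\sum_jE_j\le CY+C\iota N^{-\gamma}E_i$. The last term is absorbed for large $N$, and we obtain
\begin{equation}\label{almost}
c\int\Theta w\,d\cE\le\re\int\Theta\bar G\,du+CE_*+C\sum_{|x^j|\ge\Delta/2}w(x^j)E_j+C\|f\|_\infty .
\end{equation}

If $|x^j|\ge\Delta/2$, then $w(x^j)\le w(x)(1+2|x-x^j|/\Delta)$ for all $x$. Let $d(x)$ be the distance from $x$ to the scatterers. By the separation,
\[
\sum_j(1+|x-x^j|/\Delta)^{1-L}\le C(1+d(x)/\Delta)^{-2/\delta}\le C\Theta(x)
\]
for large $N$, because $\Theta=1$ where $d<N^\delta$, and $\Theta\ge c/N$ everywhere. Thus \eqref{nonconc} bounds the sum in \eqref{almost} by
\[
C\Delta^{-\gamma}\int\Theta w\,d\cE+C\Delta^2\|f\|_\infty\sum_jw(x^j).
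\]
We fix $\Delta$ so large that the first term is absorbed. As $1+\sum_jw(x^j)\le C\int\Theta w\,dx$, this proves \eqref{mono}.~$\Box$

\subsection{Proof of Lemma~\ref{lem-rank}}

We have $\chi=(1-N^{-1/2})(\alpha-\Theta_0\alpha)$. We split $\alpha$ with a dyadic partition of unity around the origin, and $\Theta_0\alpha$ with a partition of unity at unit scale. This writes $\chi$ as a sum of periodizations of functions $\chi_S$ on $\Rm^2$. Each is supported in a square $S$ of side $t=t_S\in[1,CN]$, and $|\partial^j\chi_S|\le C_jt^{-|j|}$. There are boundedly many squares of each dyadic size, and in addition at most $C\lambda^2(N+M)$ squares of bounded size.

Let $g\in\cT$ with $\|g\|_\infty=1$. The moduli of its Fourier coefficients add up to at most $CN$. Call a function negligible if its $C^2$ norm is $O(N^{-P})$ for every $P$, uniformly in $g$ and $S$. Let $\zeta_S$ be a cutoff at scale $t$ that equals one on $S$ and is supported inside the doubled square. On the doubled square,
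\[
\zeta_Sg=\sum_{\xi\in(\pi/t)\Zm^2}c_\xi e^{i\xi\cdot x},\qquad|c_\xi|\le C_PN(1+t\dist(\xi,Q))^{-P}.
\]
We define $\cZ$ by the linear conditions that $c_\xi=0$ whenever $\dist(\xi,\partial Q)\le\lambda/t$, for every $S$. Their number is at most
\[
C\sum_S(\lambda t_S+\lambda^2)\le C\lambda^4(N+M).
\]

Let $g\in\cZ$, and write $\chi_Sg=\sum c_\xi\chi_Se^{i\xi\cdot x}$. The terms with $\xi\notin Q$ have $t\dist(\xi,Q)>\lambda=N^\delta$, so their sum is negligible. There are at most $Ct^2$ other terms. In each of them $\xi$ lies in $Q$, at distance more than $\lambda/t$ from $\partial Q$. Since $|\hat\chi_S(\xi')|\le C_Pt^2(1+t|\xi'|)^{-P}$, the periodization of such a term differs negligibly from an element of $\cT$. Summing over $S$, we see that the same is true of $\chi g$. The lemma follows from \eqref{orth} and \eqref{crude}.~$\Box$

\subsection{Proof of Lemma~\ref{lem-shift}}

Let $\chi=(1-\Theta)\alpha\ge0$, and let $\cZ$ be given by Lemma~\ref{lem-rank}. We give $\cT/\cZ$ the quotient of the supremum norm. By the usual volume bound, $\cK$ can be partitioned into at most $\exp(C\lambda^6(N+M))$ deterministic classes whose images in $\cT/\cZ$ have diameter at most $N^{-2}$. If $g$ and $g'$ are in the same class, then $g-g'$ is the sum of an element of $\cZ$ of norm at most $5$ and an element of $\cT$ of norm at most $N^{-2}$. By Lemma~\ref{lem-rank} and \eqref{crude},
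\begin{equation}\label{same}
\Big|\int\chi\overline{(g-g')}\,d\nu\Big|\le C\|f\|_\infty .
\end{equation}

For a subset $\cC$ of $\cK$, let
\[
H(\cC)=\sup_{g\in\cC}\re\int\chi\bar gf\,dx .
\]
As a function of $\eta$, it has Lipschitz constant at most $2\|\chi\|_{L^2}\le C\lambda$. Consider the maps $Tg=\zeta g(\cdot+a)$, where $a\in h\Zm^2$, $|a|\le\lambda$, and $\zeta$ is an $N^4$-th root of unity. They preserve $\cK$ and the law of $f$. Therefore $H(T^{-1}\cC)$ has the law of $H(\cC)$ with $\chi$ replaced by a translate. By \eqref{Thetaint},
\[
|\mathbb EH(T^{-1}\cC)-\mathbb EH(\cC)|\le C\eps|a|\,\|\nabla\chi\|_{L^1}\le C\eps\lambda^3\sqrt{N+M}.
\]
We apply \eqref{conc} with $t=C\lambda^3\sqrt{N+M}$ and take a union bound. With probability at least $1-e^{-N}$,
\begin{equation}\label{compare}
H(\cC)>H(T^{-1}\cC)-C\eps\lambda^4\sqrt{N+M}\quad\hbox{for all classes $\cC$ and all $T$.}
\end{equation}
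This is the event in the statement.

Suppose that it occurs. Fix $T$, and let $\cC$ be the class of $Tp$. Then $p\in T^{-1}\cC$, so \eqref{compare} provides a $g\in\cC$ with
\[
\re\int\chi\bar gf\,dx\ge\re\int\chi\bar pf\,dx-C\eps\lambda^4\sqrt{N+M}.
\]
On the support of $\chi$ we have $u=\rho=p|\rho|$, and $|g|\le1$ on $\cG$. Hence
\[
\re\int\chi\bar g\,du\le\int\chi\,d|\rho|=\re\int\chi\bar p\,du .
\]
We subtract these two inequalities and use \eqref{same} to replace $g$ by $Tp$. If $\|f\|_\infty\le\eps\lambda$, the result is
\[
\re\big(\bar\zeta\Lambda_\alpha(a)\big)\le J_\alpha+C\eps\lambda^4\sqrt{N+M}.
\]
By \eqref{crude}, the maximum of the left side over $\zeta$ is within $C\|f\|_\infty$ of $|\Lambda_\alpha(a)|$. This proves \eqref{shift}.~$\Box$

\section{The proof of Theorem~\ref{thm-gen}}\label{sec-gen}

For a general matrix we use only the symmetry $\eta\to-\eta$. In this section $\cK=\{z:\|A^*z\|_{l_\infty}\le1\}$, the constants may depend on the number $\vartheta$ below and on $\theta$, and
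\[
H=\min\{\|v\|_{l_1}:Av=\eta\}=\max_{z\in\cK}\re\langle z,\eta\rangle .
\]

\begin{lemma}\label{lem-sec}
Let $0<\vartheta\le1/2$, and $\Gamma=C\eps R\sqrt{\log n}$ with $C$ large enough. With probability at least $1-1/(2n)$, every solution of $Au=\eta$ satisfies
\begin{equation}\label{sec}
H\le\|u_{T^c}\|_{l_1}+\vartheta\|u_T\|_{l_1}+\Gamma\sqrt{|T|}\quad\hbox{for all } T\subset\{1,\dots,n\}.
\end{equation}
\end{lemma}
{\bf Proof.} The empty set needs no argument. For nonempty $T$, we partition $\cK$ into at most $C^{|T|}$ classes, on each of which every $(A^*z)_j$ with $j\in T$ ranges over a set of diameter at most $2\vartheta$. For a class $\cC$, the suprema of $\re\langle z,\eta\rangle$ over $\cC$ and over $-\cC$ are $R$-Lipschitz in $\eta$ and have the same mean. By \eqref{conc} and a union bound, with the stated probability they differ by less than $\Gamma\sqrt{|T|}$, for all $T$ and all $\cC$.

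Let $z$ attain $H$, and let $\cC$ be its class. There is then a $z'\in-\cC$ with $\re\langle z',\eta\rangle\ge H-\Gamma\sqrt{|T|}$. The midpoint $z''$ of $z$ and $z'$ satisfies the same inequality. It belongs to $\cK$, and $|A^*z''|\le\vartheta$ on $T$. Since $\langle z'',\eta\rangle=\langle A^*z'',u\rangle$, we obtain \eqref{sec}.~$\Box$

\medskip\noindent{\bf Proof of Theorem~\ref{thm-gen}.} Let $u=\rho-\rho_0$. If $\rho_0=0$, then $\|u\|_{l_1}=H$, and \eqref{sec} with $\vartheta=1/2$ gives $\|u_T\|_{l_1}\le2\Gamma\sqrt{|T|}$. This proves (a).

For (b), choose $\vartheta$ so that $b=(1+\vartheta)/(1-\vartheta)$ satisfies $b\theta<1$. By \eqref{conc}, we may also assume that $\|\eta\|\le C\sigma\sqrt{\log n}$. Let $S$ index the $s$ largest entries of $\rho_0$, and write $d=d_s(\rho_0)$. Since $\|\rho\|_{l_1}\le\|\rho_0\|_{l_1}+H$,
\begin{equation}\label{cone}
\|u_{S^c}\|_{l_1}\le\|u_S\|_{l_1}+2d+H .
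\end{equation}
We combine this with \eqref{sec} for the set $S\cup T$, where $T\subset S^c$. The result is
\begin{equation}\label{partial}
\|u_T\|_{l_1}\le B+2\Gamma\sqrt{|T|},\qquad B=b\|u_S\|_{l_1}+4d+2\Gamma\sqrt s .
\end{equation}

We now separate a diffuse background $g$ from $u$. If $\|u_{S^c}\|_{l_1}\le B$, let $g=0$. Otherwise, choose $t>0$ so that $\sum_{j\notin S}(|u_j|-t)_+=B$. Let $g$ be obtained from $u_{S^c}$ by reducing to $t$ every modulus that exceeds $t$, keeping the phases. Let $g_k^*$ be the moduli of its entries in decreasing order, and let $k_1$ be the number of entries that were reduced. For $k\ge k_1$, estimate \eqref{partial} gives $g_1^*+\dots+g_k^*\le2\Gamma\sqrt k$. For $k<k_1$ we have $g_k^*=g_{k_1}^*$. Thus $g_k^*\le2\Gamma/\sqrt k$ for all $k$. Using also \eqref{cone}, we get
\[
\|g\|\le C\eps R\log n,\qquad\|g\|_{l_1}\le H\le R\|\eta\| .
\]
Splitting $g$ into blocks of $m$ entries, in decreasing order of modulus, gives
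\[
\|Ag\|\le\|A\|_{(m)}\big(\|g\|+m^{-1/2}\|g\|_{l_1}\big)\le C\kappa\sigma\log n .
\]

At an extreme point $z$ of $\cK$, the columns with $|(A^*z)_j|=1$ span $\Cm^m$. Hence $\sqrt m\le R\|A\|_{(m)}$, that is, $\kappa\ge1$. The vector $v=u-g$ therefore satisfies
\[
\|Av\|\le C\kappa\sigma\log n,\qquad\|v_{S^c}\|_{l_1}\le b\|v_S\|_{l_1}+4d+2\Gamma\sqrt s .
\]
By \eqref{nsp}, $\|v_S\|_{l_1}\le\theta\|v_{S^c}\|_{l_1}+\beta\sqrt s\|Av\|$. As $b\theta<1$, it follows that
\[
\|v\|_{l_1}\le C\big(d+\Gamma\sqrt s+\beta\sqrt s\|Av\|\big).
\]
Applying \eqref{nsp} to the $s$ largest entries of $v$, we also have $\|v\|\le2\|v\|_{l_1}/\sqrt s+\beta\|Av\|$. Finally, \eqref{nsp} for a coordinate vector gives $\beta\|A\|_{(m)}\ge1$, so that $\eps R\le\beta\kappa\sigma$. Adding the bounds for $\|v\|$ and $\|g\|$ proves \eqref{genbound}.~$\Box$

\section{Conclusions}\label{sec-con}

For a square planar array in the periodic Fourier model, with separated scatterers on a fine grid, the exact constraint spreads white noise over many weak ghosts. With at most $\sqrt m$ scatterers, the error in every cell decreases at least like $m^{-1/4+\delta}$. For general matrices with the robust null space property, the exact constraint costs at most a factor of order $\kappa\log n$. On finite grids both statements hold for the limit of \eqref{ode}, for every $\tau$.

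The exponent in Theorem~\ref{thm-white} comes from the roughly $\sqrt m$ frequencies on the edge of the band, which determine the number of classes in Lemma~\ref{lem-shift}. We do not know whether $1/4$ can be replaced by $1/2$, the exponent for estimating a single reflectivity at a known position. We have not computed $K_0$ and $\Delta_0$. Other apertures, three-dimensional windows, and a cell by cell estimate for the single frequency geometry of \cite{MNPR} also remain open.

\end{document}
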